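# Q-learning with exact kriging in continuous state spaces: convergence, rates, and a sharp threshold

Claude

*Autonomous unpublished manuscript*

**Keywords:** Stochastic optimal control; Q-learning; Kriging; Scattered data interpolation

**Abstract.** Hu, Yang, Hu and Peng introduced an online Q-learning algorithm that averages over shrinking balls and interpolates the averages. Their convergence theorem assumes that the random interpolants stay uniformly Lipschitz. We show that this assumption can fail for every interpolation rule. We then prove convergence without it for Matérn kriging of arbitrary smoothness in dimension $d\ge2$. No clipping or regularization is needed, although the sup-norm gain of smooth kriging on $n$ sampled sites grows like $n^{1/d}$. The $L^2$ error obeys the usual asymptotic bound for a non-expansion, with an exponent arbitrarily close to the minimax one. We also identify the threshold that separates locally uniform convergence from blow-up.

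## 1. Introduction

Q-learning [2] solves a finite Markov decision process (MDP) from a single trajectory. On a continuous state space its table must be replaced by a function approximator, whose errors feed back into later targets. The classical protection is to use a non-expansion in the supremum norm, since other approximators can cause divergence [3,4]. This rules out most smooth interpolators, including kriging, the standard metamodel of simulation.

Hu et al. [1] designed their shrinking-ball algorithm to lift this restriction, and they illustrated it with a Matérn kernel. In place of non-expansiveness, their Assumption A3 asks that the interpolants produced during the run have uniformly bounded Lipschitz constants. This is a hypothesis on the output of the algorithm, and it is not verified for any interpolator. It was therefore unknown whether the algorithm converges with an expansive one. Its rate was also left open.

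In this paper we answer both questions for exact Matérn kriging, leaving the algorithm unchanged. Suppose that at time $t$ it interpolates at $t^{\gamma_1}$ sites and averages over balls of radius $r_t$. Under the conditions of Section 3, we prove the following.

- The $L^2$ error is almost surely at most $(L_Q+o(1))r_t/(1-\beta)$, where $L_Q$ is the Lipschitz constant of the optimal Q-function and $\beta$ is the discount factor. Every rate $t^{-\gamma}$ with $\gamma<1/(d+2)$ is attainable (Theorem 1 and Corollary 1).
- Uniform convergence on interior compact sets has a sharp threshold. For logarithmically shrinking balls, it holds when $\gamma_1<d/(d+1)$. Above this value, kernels of smoothness greater than one can produce polynomially growing spikes (Theorems 2 and 3).
- For the same radii and $\gamma_1>d/(d+2)$, there are an admissible MDP and policy for which no interpolation rule satisfies A3 (Theorem 3). The first two results thus cannot be obtained by verifying A3.

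Most online guarantees for continuous states rely on non-expansions. This applies to interpolation-based Q-learning [5], nearest neighbor methods [6,7], quantization [8], and the recent function-space methods of [9,10]. The method of [7] attains the minimax exponent $1/(d+2)$. Fitted value iteration allows general regression in a batch setting, using a uniformly bounded function class [11]. Existing analyses of Gaussian process Q-learning use regularized fits, with conditions on the regularization [12] or Bellman completeness in the kernel's Hilbert space [13]. To our knowledge, no earlier theorem gives convergence of online Q-learning with an unregularized interpolator of unbounded gain.

The main obstacle is that sampled sites form tight clusters. Known error bounds for interpolating rough functions with smooth kernels contain a power of the mesh ratio [14,15], which is of order $n^{1/d}$ for $n$ random sites. We show that clusters cost only $n^{o(1)}$ in $L^2$ when $d\ge2$. Ball averaging makes the data nearly constant between neighboring sites, so kriging stays close in $L^2$ to the nearest neighbor rule. As in [11], a bounded transition density makes such an integrated error sufficient. We also use the running-maximum argument of [16] and a localization argument modeled on [17,18].

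Section 2 describes the algorithm and Section 3 proves convergence. Section 4 gives the example that establishes sharpness. Section 5 concludes.

## 2. Q-learning with kriging for continuous-state MDPs

Let $S\subset\mathbb R^d$, $d\ge2$, be compact and convex with nonempty interior. The action set $A$ is finite, $p$ is a transition density, $R$ is the mean reward, and $\beta\in(0,1)$. The optimal Q-function solves

$$Q^*(s,a)=R(s,a)+\beta\int_S V^*(s')p(s'|s,a)\,ds',\qquad V^*=\max_aQ^*(\cdot,a).$$

Write $x_t=(s_t,a_t)$, and let $\mathscr F_t$ be the history up to and including $a_t$. Given $\mathscr F_t$, the next state has density $p(\cdot|x_t)$ and the observed reward $\hat R_t$ has mean $R(x_t)$.

### 2.1. Algorithm description

Let $n_t=\lfloor t^{\gamma_1}\rfloor$. For $l<t$ define

$$I_t(l)=1\{|s_t-s_l|<r_t,\ a_t=a_l\},\qquad N_t(l)=\sum_{i=l+1}^tI_i(l).$$

We call $t$ a *visit* to $l$ if $I_t(l)=1$. Put $\eta_t(l)=N_t(l)^{-\omega}$ at visits and $\eta_t(l)=0$ otherwise. With these learning rates, the algorithm of [1] reads as follows.

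**Step 0:** Set $\mathbb Q_0=0$ and $t=0$.

**Step 1:** Draw $a_t$ from the learning policy, and observe $\hat R_t$ and $s_{t+1}$.

**Step 2:** Put $Q_t(t)=y_t:=\hat R_t+\beta\max_b\mathbb Q_t(s_{t+1},b)$. For $l<t$, put

$$Q_t(l)=(1-\eta_t(l))Q_{t-1}(l)+\eta_t(l)y_t.\tag{1}$$

**Step 3:** Let $\mathbb Q_{t+1}(\cdot,a_t)$ interpolate $\{(s_l,Q_t(l)):l<n_t,\ a_l=a_t\}$, and keep the other approximators. Increase $t$ and return to Step 1.

Fix a smoothness $\nu>0$ and put $\tau=\nu+d/2>1$. Let $\|u\|_{(\tau)}^2=\int\langle k\rangle^{2\tau}|\hat u(k)|^2dk$ be the Sobolev norm on $\mathbb R^d$, where $\langle k\rangle^2=1+|k|^2$. By *kriging* we mean the interpolant of minimum $\|\cdot\|_{(\tau)}$ norm. This is the noise-free Gaussian process predictor with the Matérn-$\nu$ kernel. Other length scales are covered by rescaling $S$.

## 3. Convergence analysis

The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are taken over $S$, the first with respect to normalized volume. We write $X_t\prec Y_t$, or $Y_t\succ X_t$, if for every $\varepsilon>0$, w.p.1, $X_t\le t^\varepsilon Y_t$ for all large $t$. Such bounds are uniform over the sites, points and data involved. The positive constants $C$ and $c$ may change from line to line.

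**Assumptions:**

**B1.** *The rewards $\hat R_t$ are uniformly bounded, $0<p_-\le p\le p_+<\infty$, and each $Q^*(\cdot,a)$ is $L_Q$-Lipschitz.*

**B2.** *Given the history up to $s_t$, every action has probability at least $\underline\pi_t$, where $\underline\pi_t=t^{-o(1)}$ is deterministic.*

**B3.** *Each interpolant in Step 3 is the restriction of a function whose $\|\cdot\|_{(\tau)}$ norm is at most a fixed multiple of the minimum.*

**B4.** *We have $\omega\in(1/2,1)$, and $r_t\downarrow0$ is regularly varying with index $-\gamma_2\le0$. With $\kappa=1-d\gamma_2$,*

$$d\gamma_2<\gamma_1<1,\qquad \kappa\omega>\gamma_2+\max\{\gamma_1/d,\ (\gamma_1-d\gamma_2)/2\}.$$

For bounded rewards, B1 follows from A1, A2 and Lemma 1 of [1]. B2 allows history-dependent policies, including $\epsilon$-greedy policies with constant or logarithmically vanishing $\epsilon$. B3 is under the user's control. It holds for kriging, even if the length scales are re-estimated within a compact subset of $(0,\infty)$. The experiment in [1] takes $r_t\asymp1/\log t$. In that case $\gamma_2=0$, and B4 holds for all $\gamma_1\in(0,1)$ and $\omega\in(1/2,1)$.

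At time $t$ we use the scales

$$r=r_t,\qquad h=t^{-\gamma_1/d},\qquad \alpha=t^{-\kappa\omega},\qquad \rho=t^{-\kappa(1-\gamma_1)}.$$

Here $h$ is the typical spacing of the sites and $\alpha$ is their typical learning rate. The quantity $\rho$ measures the relative difference between the visit counts of adjacent sites created at different times. By B4,

$$h\prec t^{-c}r,\qquad \alpha\prec t^{-c}rh,\qquad \alpha r^{d/2-1}h^{-d/2}\prec t^{-c}.\tag{2}$$

In particular, $\sqrt\alpha\prec t^{-c}r$.

We use three standard facts. First, if a finite set $X\subset S$ has sufficiently small fill distance $H=\sup_{s\in S}\operatorname{dist}(s,X)$, then [19, Theorem 4.1]

$$\|u\|_2\le CH^\tau\|u\|_{(\tau)}+CH^{d/2}\Big(\sum_Xu^2\Big)^{1/2},\qquad \|u\|_\infty\le CH^\nu\|u\|_{(\tau)}+C\max_X|u|.\tag{3}$$

Second, consider a Hilbert-space martingale starting at zero, with increments bounded by $b$ and total conditional variance at most $v$. Its maximal norm exceeds $x$ with probability at most $2\exp(-x^2/(2v+bx))$ [20]. For each $t$ we apply this to polynomially many martingales, with $b$ and $v$ known at their starting times. By stopping and the Borel–Cantelli lemma, predictable increment bounds $\prec b$ and variances $\prec v$ imply

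$$\text{maximal norm}\prec\sqrt v+b.\tag{4}$$

Third, let $N$ be a sum of adapted indicators and $P$ the sum of their conditional probabilities. Simultaneously for polynomially many such sums, w.p.1 for large $t$,

$$P/2-\log^2t\le N\le2P+\log^2t.\tag{5}$$

This follows from the supermartingales $e^{N-(e-1)P}$ and $e^{-N+(1-1/e)P}$.

We begin with the geometry of the sites. From now on, $X$ is the set of sites of $\mathbb Q_{t+1}(\cdot,a)$ for some action $a$, and $H$ is its fill distance. For $l<n_t$, arrange the numbers $\min\{1,|s_l-s_j|/h\}$, $j<n_t$, $j\ne l$, in increasing order $u_{l,1}\le u_{l,2}\le\cdots$. With $m=\lceil\nu\rceil$, define

$$\Gamma_l=(u_{l,1}\cdots u_{l,m})^{-1},\qquad \mu_l=h^d\Gamma_l^2,\qquad \|z\|_\mu^2=\sum_l\mu_lz_l^2.$$

**Lemma 1.** *Suppose B1 and B2 hold, and put $n'=n_{\lfloor t/2\rfloor}$.*

*(i) $H\prec h$, and a ball of radius $\varrho\ge h$ contains $\prec(\varrho/h)^d$ of the first $n_t$ states.*

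*(ii) $\Gamma_l\prec1/h$, and the $\mu$-mass of such a ball is $\prec\varrho^{d-2}$. In particular, $\sum_l\mu_l\prec1$.*

*(iii) For any fixed ball $S_0\subset S$ and action $a$, there are $l'\le n'/4$ and $l\in[n'/2,n')$ with $a_l=a_{l'}=a$, $s_l,s_{l'}\in S_0$, and $|s_l-s_{l'}|\prec h^2$.*

**Proof.** By (5), every action is used in $(t/2,t]$ for large $t$. Thus $X$ contains every $s_l$ with $l<n'$ and $a_l=a$. Convexity gives $\operatorname{vol}(B(s,\varrho)\cap S)\ge c\varrho^d$ for $s\in S$ and $\varrho\le1$.

Apply (5) to balls of radius $ht^\varepsilon$ centered on an $h$-net of $S$. It shows that the states with action $a$ and index in $[n'/8,n'/4]$ already have fill distance $\prec h$. Applying (5) to grid cubes of side $h$ completes (i).

For (ii), fix $0<q<d$. Then

$$\Gamma_l^q\le\sum_{j=0}^m\ \sum_{l_1,\dots,l_j}\ \prod_{i=1}^j\Big(\frac h{|s_{l_i}-s_l|}\Big)^q1\{|s_{l_i}-s_l|<h\},$$

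where the inner sum is over distinct indices below $n_t$ other than $l$. Any $j$ of the states $s_1,s_2,\dots$ have joint density at most $p_+^j$. Each factor integrates to $Ch^d$, and $n_th^d\le1$. A factor with $l_i=0$ is integrated last, in $s_l$. Hence $E\sum_l\Gamma_l^q\le Ch^{-d}$.

For $t\in[T/2,T]$, $\Gamma_l$ is at most $2^m$ times its value at time $T$. Markov's inequality and Borel–Cantelli along dyadic $T$ therefore give $\sum_l\Gamma_l^q\prec h^{-d}$. Since $\sum\Gamma_l^d\le(\sum\Gamma_l^q)^{d/q}$, letting $q\uparrow d$ yields $\sum_l\Gamma_l^d\prec h^{-d}$. This bounds each $\Gamma_l$. Because $d\ge2$, Hölder's inequality and (i) bound the mass of a ball by $\prec h^d(\varrho/h)^{d-2}h^{-2}$.

For (iii), consider the ball concentric with $S_0$ of half its radius. By the proof of (i), it contains $\succ h^{-d}$ mutually $h$-separated states with action $a$ and index at most $n'/4$. For small $\varepsilon$, their neighborhoods of radius $h^2t^\varepsilon$ have total volume $\succ h^dt^{\varepsilon d}$. By (5), this union is entered with action $a$ during $[n'/2,n')$. ∎

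The next lemma replaces non-expansiveness. It compares the interpolant with the nearest neighbor rule.

**Lemma 2.** *Suppose B1–B3 hold. Let $u$ interpolate data $y=y^0+z$ on $X$, where*

$$|y_l^0|\le B,\qquad |y^0_l-y^0_{l'}|\le\Lambda|s_l-s_{l'}|+b.$$

*Let $\bar y(s)$ be the value of $y^0$ at a site nearest to $s$. Then*

$$\|u-\bar y\|_2+h^{d/2}\|u-\bar y\|_\infty\prec\Omega:=b+(\Lambda+B)h+\|z\|_\mu.$$

**Proof.** Fix a smooth $\phi$ supported in the open unit ball, with $\phi(0)=1$. For a site $s_l$, put $\varrho=hu_{l,m}$ and

$$\phi_l(s)=\phi\Big(\frac{s-s_l}\varrho\Big)\prod_j\Big(1-\frac{(s-s_l)\cdot(s_j-s_l)}{|s_j-s_l|^2}\Big).$$

The product runs over the other sites at distance less than $\varrho$ from $s_l$, of which there are at most $m-1$. Thus $\phi_l$ equals one at $s_l$ and vanishes at every other site.

In the variable $(s-s_l)/\varrho$, the polynomial has coefficients at most $C\prod_{j<m}(u_{l,m}/u_{l,j})$. Since $\nu\le m$, scaling gives

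$$\|\phi_l\|_{(\tau)}\le C\varrho^{-\nu}\prod_{j<m}\frac{u_{l,m}}{u_{l,j}}\le Ch^{-\nu}\Gamma_l.$$

By Lemma 1(i), each point lies in $\prec1$ of the supports. Write the Sobolev norm in its equivalent form as an integral of squared derivatives and, for fractional $\tau$, their differences at two points. Cauchy–Schwarz under the integral gives, for any coefficients $v_l$,

$$\Big\|\sum_lv_l\phi_l\Big\|_{(\tau)}\prec h^{-\nu}\Big(\sum_l\Gamma_l^2v_l^2\Big)^{1/2}=h^{-\tau}\|v\|_\mu.\tag{6}$$

The function $\min\{B,\min_l(y_l^0+\Lambda|s-s_l|)\}$ is $\Lambda$-Lipschitz and within $b$ of $y^0$ on $X$. Its mollification $g$ at a scale $\ell$ satisfies

$$|g|\le B,\qquad |g(s_l)-y_l^0|\le b+\Lambda\ell,\qquad |D^jg|\le C_j\Lambda\ell^{1-j}\quad(j\ge1).\tag{7}$$

Take $\ell=h$, and multiply $g$ by a fixed smooth cutoff equal to one on $S$. Then $\|g\|_{(\tau)}\le C(\Lambda+B)h^{1-\tau}$, by (7) for positive integer orders and by Hölder's inequality between them.

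The function $g+\sum_l(y_l-g(s_l))\phi_l$ interpolates $y$. By (6) and Lemma 1(ii), its norm is $\prec h^{-\tau}\Omega$. So B3 gives $\|u-g\|_{(\tau)}\prec h^{-\tau}\Omega$. Apply (3) to $u-g$, using $\mu_l\ge h^d$. Finally, $|g-\bar y|\le b+\Lambda(h+H)$ on $S$. ∎

In particular, kriging a Lipschitz function at $n$ such sites has $L^2$ error at most $n^{-1/d+o(1)}$, however smooth the kernel is.

The next two lemmas are needed only for the supremum norm. The first shows that distant data have little influence on kriging. Fix a smooth $\psi_0$ with values in $[0,1]$, equal to one on $B(0,1/2)$ and supported in $B(0,3/4)$.

**Lemma 3.** *Suppose $H$ is sufficiently small, $H\le\varrho\le1$ and $B(s,\varrho)\subset S$. Let $z$ be a kriging interpolant whose data vanish on $X\cap B(s,\varrho)$, and put $\chi=\psi_0((\cdot-s)/\varrho)$. For every integer $M\ge1$,*

$$\|\chi z\|_{(\tau)}\le C_M\Big(\frac H\varrho\Big)^M\varrho^{-\tau}\|z\|_{(\tau)}+C_MH^\tau\varrho^{d/2}\int_{\mathbb R^d}\frac{|z(x)|\,dx}{(\varrho+|x-s|)^{d+2\tau}}.$$

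**Proof.** Denote the integral by $\mathcal T$. Choose cutoffs $\psi_1,\dots,\psi_M$ supported in the unit ball, with $\psi_{j+1}=1$ near the support of $\psi_j$. Put $\chi_j=\psi_j((\cdot-s)/\varrho)$, $v=\chi_{j+1}z$ and $w=\chi_jz=\chi_jv$.

Both $v$ and $w$ are supported in $S$ and vanish on $X$. By (3) and Hölder's inequality, $\|v\|_{(q)}\le CH^{\tau-q}\|v\|_{(\tau)}$ for $0\le q\le\tau$, and likewise for $w$.

Distinguishing whether $|k-k'|\le\langle k'\rangle/2$ gives

$$|\langle k\rangle^{2\tau}-\langle k'\rangle^{2\tau}|\le C|k-k'|\langle k\rangle^{\tau-1/2}\langle k'\rangle^{\tau-1/2}+C|k-k'|^{2\tau}.$$

Since $\int|k|^q|\hat\chi_j|\,dk\le C\varrho^{-q}$, Young's inequality yields

$$\begin{aligned}|\langle\chi_jv,w\rangle_{(\tau)}-\langle v,\chi_jw\rangle_{(\tau)}|&\le C\varrho^{-1}\|v\|_{(\tau-1/2)}\|w\|_{(\tau-1/2)}+C\varrho^{-2\tau}\|v\|_{(0)}\|w\|_{(0)}\\&\le C(H/\varrho)\|v\|_{(\tau)}\|w\|_{(\tau)}.\end{aligned}$$

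By minimality, $z$ is orthogonal to every function that vanishes on $X$. Hence $\langle v,\chi_jw\rangle_{(\tau)}=-\langle(1-\chi_{j+1})z,\chi_jw\rangle_{(\tau)}$. The supports on the right are at least $c\varrho$ apart. Away from the origin, the inverse Fourier transform of $\langle k\rangle^{2\tau}$ is bounded by $C|x|^{-d-2\tau}$ [21, Chapter VI, §4]. The absolute value of this inner product is therefore at most

$$C\mathcal T\int|w|\le C\mathcal T\varrho^{d/2}H^\tau\|w\|_{(\tau)}.$$

As $\langle\chi_jv,w\rangle_{(\tau)}=\|w\|_{(\tau)}^2$, we obtain

$$\|\chi_jz\|_{(\tau)}\le C(H/\varrho)\|\chi_{j+1}z\|_{(\tau)}+CH^\tau\varrho^{d/2}\mathcal T.$$

Iterate this inequality and use $\|\chi_Mz\|_{(\tau)}\le C\varrho^{-\tau}\|z\|_{(\tau)}$. ∎

We now show that kriging tolerates discontinuities in the data up to size about $h$.

**Lemma 4.** *Suppose B1 and B2 hold. Let $S_0\subset\operatorname{int}S$ be compact, and let $W=t^w$. Let $u$ be the kriging interpolant of data satisfying*

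$$|y_l|\prec1,\qquad |y_l-y_{l'}|\prec\delta+\sqrt{h\delta}+hW,\qquad \delta=|s_l-s_{l'}|,$$

*and let $\bar y$ be their nearest neighbor extension.*

*(i) If $w<0$, then $\sup_{S_0}|u-\bar y|\prec t^{-c}$.*

*(ii) If $w>0$, then $\sup_{S_0}|u|\prec W$. If also $\nu>1$, then for every $\varepsilon'>0$ and $s\in S_0$,*

$$h|\nabla u(s)|\prec t^{\varepsilon'}\sup_{B(s,h)}|u|+t^{-\varepsilon'(\nu-1)}W.\tag{8}$$

**Proof.** Define $\theta>0$ by $h=t^{-2\tau\theta}$. Since $\sqrt{h\delta}\le t^\theta\delta+t^{-\theta}h$, we can construct $g$ as in (7) with

$$\Lambda\prec t^\theta,\qquad b\prec h(t^{-\theta}+W),\qquad \ell=ht^{-2\theta}.$$

Fix $\varepsilon\in(0,\theta/d)$, and put

$$\varrho=ht^\varepsilon,\qquad Y=t^{-\varepsilon\nu}+t^{\varepsilon d}(t^{-\theta}+W).$$

For $s\in S_0$, let $\psi$ be a rescaled cutoff equal to one on $B(s,\varrho)$ and supported in $B(s,2\varrho)$. Set

$$v=\psi g+\sum_{s_l\in X\cap B(s,\varrho)}(y_l-g(s_l))\phi_l.$$

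Writing $\psi g=g(s)\psi+\psi(g-g(s))$ and using (7), we get

$$\|\psi g\|_{(\tau)}\prec\varrho^{-\nu}+\varrho^{d/2}t^\theta\ell^{1-\tau}\le h^{-\nu}Y.$$

The sum in $v$ has $\prec t^{\varepsilon d}$ terms. Since $\Gamma_l\prec1/h$, each has norm $\prec h^{-\nu}(t^{-\theta}+W)$. Thus the kriging interpolant $\tilde v$ of $v|_X$ satisfies $\|\tilde v\|_{(\tau)}\le\|v\|_{(\tau)}\prec h^{-\nu}Y$. By (3), $\|\tilde v-\psi g\|_\infty\prec Y$.

The function $z=u-\tilde v$ vanishes on $X\cap B(s,\varrho)$. By (6), $\|z\|_{(\tau)}\prec h^{-\tau}+h^{-\nu}Y$. Let $S_1\subset\operatorname{int}S$ be a compact neighborhood of $S_0$. The integral in Lemma 3 is at most $C\varrho^{-2\tau}\sup_{S_1}|z|+C\|z\|_{(0)}$. Taking $M$ large, we obtain

$$\begin{aligned}h^\nu\|\chi z\|_{(\tau)}&\prec t^{-\varepsilon(\tau+\nu)}\big(1+Y+\sup_{S_1}|u|\big)+t^{\varepsilon d/2}h^\tau(1+Y)\\&\prec Y+t^{-\varepsilon\nu}\sup_{S_1}|u|.\end{aligned}\tag{9}$$

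By (3) applied to $\chi z$, the last expression also bounds $|z(s)|$, and hence $\sup_{S_0}|u-g|$.

Now (3) and (6) give the crude bound $\|u\|_\infty\prec h^{-d/2}$. Applying the preceding estimate to a finite chain of nested compact sets gains a factor $t^{-\varepsilon\nu}$ at each step. It follows that $\sup_{S_1}|u|\prec1+Y$. Consequently,

$$\sup_{S_0}|u-g|\prec Y,\qquad \|\chi z\|_{(\tau)}\prec h^{-\nu}Y.$$

Also $|g-\bar y|\prec t^{-\theta}+hW$. Taking $\varepsilon$ small proves (i), and letting $\varepsilon\downarrow0$ proves the first part of (ii).

On $B(s,\varrho/2)$, $u$ agrees with $\tilde u=\tilde v+\chi z$, whose norm is $\prec h^{-\nu}Y$. Let $\varphi$ be smooth and supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,m$. Let $\varphi_e$ be its rescaling to radius $e=ht^{-\varepsilon'}$. For $\nu>1$, Cauchy–Schwarz in the Fourier variable gives

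$$|\nabla\tilde u-\nabla(\varphi_e*\tilde u)|\le Ce^{\nu-1}\|\tilde u\|_{(\tau)}.$$

Moreover, $|\nabla(\varphi_e*\tilde u)(s)|\le Ce^{-1}\sup_{B(s,e)}|u|$. Letting $\varepsilon\downarrow0$ proves (8). ∎

Lemma 4 also shows how expansive kriging is. All data bounded by one satisfy its hypothesis with $W=1/h$. Assigning the values $0$ and $1$ to the pair in Lemma 1(iii) forces a gradient $\succ h^{-2}$. By (8), for $\nu>1$ the sup-norm gain on any interior ball is therefore $n_t^{1/d+o(1)}$.

We turn to the recursion (1). The following lemma identifies its memory and compares the learning rates of nearby sites.

**Lemma 5.** *Suppose B1, B2 and B4 hold. There are deterministic integers $L_t=t^{o(1)}/(\alpha r^d)=o(t)$ with the following properties. Put $J=(t-L_t,t]$. W.p.1, for large $t$, all $l<n_t$ and $i\in J$,*

$$\prod_{j\in J}(1-\eta_j(l))\le t^{-\log t},\qquad \eta_i(l)\prec\alpha,\qquad \sum_{j\in J}\eta_j(l)^2\prec\alpha.$$

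*If $l,l'<n_t$, $a_l=a_{l'}$ and $\delta=|s_l-s_{l'}|\le r$, then $\zeta_i=\eta_i(l)-\eta_i(l')$ satisfies*

$$\sum_J|\zeta_i|\prec\delta/r+\alpha+\rho,\qquad \sum_J\zeta_i^2\prec\alpha(\delta/r+\alpha+\rho^2).$$

**Proof.** The conditional probability of a visit at time $i$ lies between $c\underline\pi_ir_i^d$ and $Cr_i^d$. Both are $i^{\kappa-1+o(1)}$. By (5), $N_i(l)=t^{\kappa+o(1)}$ for $i\in[t/2,t]$, with a deterministic bound on the $o(1)$.

We can therefore choose the subpolynomial factor in $L_t$ so that $\sum_J\eta_i(l)\ge\log^2t$ eventually. The number of visits in $J$ is $\prec1/\alpha$, and $L_t=o(t)$ because $\omega<1$. This proves the first three bounds.

Call $i>\max(l,l')$ *exclusive* if $I_i(l)\ne I_i(l')$. This has conditional probability at most $C\delta r_i^{d-1}$. Hence there are $\prec1+t^\kappa\delta/r$ exclusive times up to $t$, and $\prec1+\delta/(r\alpha)$ in $J$.

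The older site has $\prec n_t^\kappa\le t^\kappa\rho$ visits by the time the younger is created. Thus $|N_i(l)-N_i(l')|\prec t^\kappa(\rho+\delta/r)$. It follows that $|\zeta_i|\prec\alpha(\rho+\delta/r)$ at common visits, while $|\zeta_i|\prec\alpha$ at exclusive times. Summation completes the proof. ∎

Unrolling (1) over $J$ gives

$$Q_t(l)=w_*(l)Q_{t-L_t}(l)+\sum_{i\in J}w_i(l)y_i,\qquad w_i(l)=\eta_i(l)\prod_{j=i+1}^t(1-\eta_j(l)),\tag{10}$$

where $w_*+\sum w_i=1$. The trajectory may land on a spike of the interpolant, so we isolate the noise that spikes cause. The following definitions are recursive in time, starting from $E_{-1}=0$.

Write $\max_b\mathbb Q_i(\cdot,b)-V^*=f_i'+f_i''$, where $f_i'$ is the truncation of the left side to $[-E_{i-1},E_{i-1}]$. Decompose the target as

$$y_i=Q^*(x_i)+U_i+\xi_i'+\xi_i'',$$

where $U_i=E[y_i|\mathscr F_i]-Q^*(x_i)$, and $\xi_i''$ is $\beta f_i''(s_{i+1})$ minus its conditional mean. Both $\xi_i'$ and $\xi_i''$ are centered given $\mathscr F_i$. Define

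$$\begin{gathered}Z_t(l)=\sum_Jw_i(l)\xi_i'',\qquad \tilde Q_t(l)=Q_t(l)-Z_t(l),\\ E_t(a)=\max_{l<n_t,\,a_l=a}|\tilde Q_t(l)-Q^*(x_l)|,\qquad E_t=\max_aE_t(a),\\ O_t=\max_a\big(|\mathbb Q_{t+1}(\cdot,a)-Q^*(\cdot,a)|-E_t(a)\big)_+,\qquad G_t=\|O_t\|_2+h^{d/2}\|O_t\|_\infty.\end{gathered}$$

Empty maxima are zero, and we set $Z_t=0$ for the finitely many $t$ with $t-L_t\le n_t$. Thus $E_t$ is an error at the sites, and $G_t$ measures how far the interpolant overshoots it.

Since $|f_i''|\le O_{i-1}$ and $p\le p_+$, for $i\in J$ we have

$$\begin{gathered}|U_i|\le\beta E_{i-1}+CG_{i-1},\qquad |\xi_i'|\le\sigma_0+2E_{i-1},\\ E[(\xi_i'')^2|\mathscr F_i]\le CG_{i-1}^2,\qquad |\xi_i''|\le2h^{-d/2}G_{i-1}.\end{gathered}\tag{11}$$

Here $\sigma_0$ is a constant bounding $|\hat R_i+\beta V^*(s_{i+1})-Q^*(x_i)|$. Finally, put

$$\bar E=\max_JE_{i-1},\qquad \bar G=\max_JG_{i-1},\qquad K=r+\bar E+\bar G,\qquad M_t=1+\max_{1\le i<t}(E_i+G_i).$$

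**Lemma 6.** *Suppose B1, B2 and B4 hold. W.p.1, for large $t$,*

$$E_t\le\beta\bar E+C\bar G+(L_Q+o(1))r+t^{-c}K+t^{-2}M_t.\tag{12}$$

*For $l,l'$ as in Lemma 5,*

$$|\tilde Q_t(l)-\tilde Q_t(l')|\prec K(\delta/r+\alpha+\rho)+(1+K)\sqrt\alpha\big(\sqrt{\delta/r}+\sqrt\alpha+\rho\big)+t^{-2}M_t.\tag{13}$$

*Moreover,*

$$\|Z_t\|_\mu\prec t^{-c}\bar G,\qquad \max_{l<n_t}|Z_t(l)|\prec(\sqrt\alpha+\alpha h^{-d/2})\bar G.\tag{14}$$

**Proof.** Let $q_i$ be $\eta_i(l)$ or $\zeta_i$, and let $v\ge\alpha^2$ be the corresponding bound on $\sum q_i^2$ in Lemma 5. The coefficients $q_i$ are $\mathscr F_i$-measurable.

Divide $\xi_i'$ and $\xi_i''$ by the running maxima within $J$ of $\sigma_0+E_{i-1}$ and $G_{i-1}$, respectively, with $0/0=0$. Apply (4), then remove these nondecreasing factors by summation by parts. Uniformly over subintervals of $J$, this gives

$$\Big|\sum q_i\xi_i'\Big|\prec(\sigma_0+\bar E)\sqrt v,\qquad \Big|\sum q_i\xi_i''\Big|\prec\bar G(\sqrt v+\alpha h^{-d/2}).\tag{15}$$

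The products in (10) are monotone in $i$ and lie in $[0,1]$. A second, pathwise summation by parts shows that (15) remains valid when they are inserted. This proves the second bound in (14).

Each point estimate is a convex combination of past targets, so $|Q_{t-L_t}(l)|\prec h^{-d/2}M_t$. By Lemma 5, the terms involving $w_*$ are eventually below $t^{-2}M_t$. At visits, $|Q^*(x_i)-Q^*(x_l)|\le L_Qr_i$, and $r_i/r\to1$ uniformly on $J$. Now (10), (11), (15) and $\sqrt\alpha\prec t^{-c}r$ give (12).

For (13), subtract the same constant $Q^*(x_l)$ from both expansions (10). Induction over $J$ shows that the two weight vectors have $\ell^1$ distance at most $2\sum|\zeta_i|$. At a visit to either site, $|Q^*(x_i)-Q^*(x_l)+U_i|\le CK$. This accounts for the first term of (13).

Next, let $Y_i(l)$ solve (1) with input $\xi_i'$, starting from zero at time $t-L_t$. By (15), $|Y_i(l)|\prec(1+K)\sqrt\alpha$. The difference $\Delta_i=Y_i(l)-Y_i(l')$ satisfies

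$$\Delta_i=(1-\eta_i(l))\Delta_{i-1}+\zeta_i\big(\xi_i'-Y_{i-1}(l')\big).\tag{16}$$

Bound the contribution of $\zeta_i\xi_i'$ by (15), and the rest by $\sum|\zeta_i|\max_i|Y_i(l')|$. This gives the second term of (13).

It remains to bound $\|Z_t\|_\mu$. Every subinterval of $J$ is a disjoint union of $O(\log t)$ dyadic intervals $I\subset J$. Therefore

$$\|Z_t\|_\mu^2\le C\log t\sum_{l,I}\mu_l\Big(\sum_{i\in I}\eta_i(l)\xi_i''\Big)^2.$$

The weights $\mu_l$ are known before $J$ begins. The double sum is thus the squared norm of a martingale with coordinates indexed by $(l,I)$. Each $i$ belongs to $O(\log t)$ dyadic intervals. Lemmas 1(ii) and 5 give

$$\sum_{i\in J}\sum_l\mu_l\eta_i(l)^2\prec\alpha,\qquad \max_{i\in J}\sum_l\mu_l\eta_i(l)^2\prec\alpha^2r^{d-2},$$

where the second bound uses that only sites in $B(s_i,r_i)$ are updated. Normalizing as above and applying (4), we get

$$\|Z_t\|_\mu\prec(\sqrt\alpha+\alpha r^{d/2-1}h^{-d/2})\bar G.$$

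The first bound in (14) follows from (2). ∎

We can now prove the main result.

**Theorem 1.** *Suppose B1–B4 hold. Then, w.p.1,*

$$\limsup_{t\to\infty}\frac1{r_t}\Big\|\max_a|\mathbb Q_t(\cdot,a)-Q^*(\cdot,a)|\Big\|_2\le\frac{L_Q}{1-\beta}.$$

*From any initial distribution with bounded density, the value of a policy greedy for $\mathbb Q_t$ is within $(2L_Q+o(1))r_t/(1-\beta)^2$ of the optimum.*

**Proof.** For every two sites with the same action,

$$|\tilde Q_t(l)-\tilde Q_t(l')|\prec K(\delta/r+t^{-c})+t^{-2}M_t.$$

For $\delta\le r$, this follows from (13) and (2). For $\delta>r$, use the bound $L_Q\delta+2E_t$ and (12).

Apply Lemma 2 with $y^0=\tilde Q_t$ and $z=Z_t$. The nearest neighbor extension is within $E_t(a)+L_QH$ of $Q^*(\cdot,a)$. By (2) and (14),

$$G_t\prec t^{-c}K+t^{-2}M_t.\tag{17}$$

Fix $\beta'\in(\beta,1)$, and put $D_t=E_t+C'G_t$ with $C'\ge1$ sufficiently large. Then (12) and (17) give, for large $t$,

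$$D_t\le\beta'\max_{i\in J}D_{i-1}+Cr_t+t^{-1}M_t.$$

Since $M_t\le1+\max_{i<t}D_i$, the running maximum of $D_t$ is bounded, and so is $M_t$. Now divide the inequality by $r_t$. Because $r_{i-1}/r_t\to1$ on $J$ and $t^{-1}=o(r_t)$, the same argument shows that $D_t/r_t$ is bounded. Hence $K=O(r)$.

Substituting this into (13) and using (2), we find, for all pairs with the same action,

$$|\tilde Q_t(l)-\tilde Q_t(l')|\prec\delta+\sqrt{h\delta}+r\rho+\alpha.\tag{18}$$

Lemma 2 now gives $G_t\prec h+r\rho+t^{-c}\bar G$. Iterating this finitely many times yields

$$G_t\prec h+r\rho\prec t^{-c}r.\tag{19}$$

By (12), the finite number $\limsup E_t/r_t$ is at most $\beta$ times itself plus $L_Q$. The first claim follows because $\max_a|\mathbb Q_{t+1}-Q^*|\le E_t+O_t$.

If $\pi$ is greedy for $\mathbb Q_{t+1}$, then $V^*(s)-Q^*(s,\pi(s))\le2(E_t+O_t(s))$. The loss of $\pi$ is the expected discounted sum of these gaps. The states along its trajectory have uniformly bounded densities, so the loss is at most $2(E_t+CG_t)/(1-\beta)$. ∎

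**Corollary 1.** *Under B1–B3, for every $\gamma_2\in(0,1/(d+2))$ the parameters can be chosen so that both errors in Theorem 1 are $O(t^{-\gamma_2})$ w.p.1.*

**Proof.** Take $r_t=t^{-\gamma_2}$. Since $\kappa>2\gamma_2$, B4 holds when $\gamma_1$ is slightly above $d\gamma_2$ and $\omega$ is close to one. ∎

The exponent $1/(d+2)$ is minimax for $L^2$ estimation of a Lipschitz regression function [22]. That problem is the special case with one action and uniform transitions.

Uniform convergence is governed by the term $r\rho$ in (18). Its exponent is

$$\lambda=\gamma_2+(1-d\gamma_2)(1-\gamma_1).$$

**Theorem 2.** *Suppose B1, B2 and B4 hold, Step 3 uses kriging, and $\kappa\omega>\gamma_1/2$. If $\lambda>\gamma_1/d$, then there is $c>0$ such that, for every compact $S_0\subset\operatorname{int}S$,*

$$\sup_{s\in S_0}\max_a|\mathbb Q_t(s,a)-Q^*(s,a)|=O(r_t+t^{-c})\qquad\text{w.p.1.}$$

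**Proof.** The condition $\kappa\omega>\gamma_1/2$ says that $\alpha h^{-d/2}\le t^{-c}$. By (14) and (19), $\max_l|Z_t(l)|\prec t^{-c}(h+r\rho)$. Thus the actual point estimates have error $O(r)$, and (18) gives

$$|Q_t(l)-Q_t(l')|\prec\delta+\sqrt{h\delta}+h\big(t^{-c}+t^{\gamma_1/d-\lambda}\big).\tag{20}$$

This holds for every value of $\lambda$. When $\lambda>\gamma_1/d$, Lemma 4(i) completes the proof. ∎

If $\gamma_2=0$, the condition $\kappa\omega>\gamma_1/2$ is automatic, and $\lambda>\gamma_1/d$ reduces to $\gamma_1<d/(d+1)$.

## 4. An illustrative example

We now show that the threshold in Theorem 2 is sharp, and that no choice of interpolator can guarantee A3 of [1]. The mechanism is that two almost coincident sites of different ages have slightly different learning rates. When the policy changes, their estimates move at different speeds.

Let $A=\{1,2\}$, and let every transition be uniform on $S$. Let $f(s)$ be the first coordinate of $s$, shifted to be nonnegative on $S$. The rewards are deterministic:

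$$R(s,1)=f(s),\qquad R(s,2)=1+\max_Sf.$$

Then $V^*=Q^*(\cdot,2)$ is constant, $Q^*(s,1)=f(s)+\beta V^*\le V^*-1$, and we may take $\sigma_0=0$.

Fix closed balls $S_0\subset\operatorname{int}S_1$ and $S_1\subset\operatorname{int}S$. At each time $T=2^j$, select the closest pair $(l',l)$ with action 1 that meets the index and location constraints of Lemma 1(iii), if there is one. During $(T,5T/4]$, choose action 1 with probability $3/4$ when $f(s_t)>f(s_{l'})$, and with probability $1/4$ otherwise. At all other times choose the actions with equal probability. This model and policy satisfy B1 and B2, as well as A1, A2 and A7 of [1].

**Theorem 3.** *Suppose B4 holds in this example.*

*(i) Let Step 3 use kriging with $\nu>1$, and let $\kappa\omega>\gamma_1/2$. If $\lambda<\gamma_1/d$, then w.p.1*

$$\limsup_{t\to\infty}\frac{\log\sup_{S_1}|\mathbb Q_t(\cdot,1)|}{\log t}=\frac{\gamma_1}d-\lambda>0.$$

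*(ii) Let Step 3 use any rule that returns bounded measurable interpolants. If $\lambda<2\gamma_1/d$, then w.p.1 $\sup_t\max_a\operatorname{Lip}\mathbb Q_t(\cdot,a)=\infty$.*

**Proof.** In both cases $\lambda<2\gamma_1/d$. This forces $\gamma_1>1/2$, since otherwise $d\lambda\ge d\gamma_2+\kappa=1\ge2\gamma_1$. As $\omega>1/2$, we have

$$h^2\prec t^{-c}r\rho,\qquad \alpha\prec t^{-c}\rho.\tag{21}$$

In case (ii), we work on the event that the Lipschitz constants are bounded, and we redefine $G_t=\|O_t\|_\infty$. Then (11), (12), (15) and the second bound in (14) hold with $h^{-d/2}$ replaced by one. The Lipschitz bound gives

$$G_t\prec h+\max_l|Z_t(l)|\prec h+\sqrt\alpha\,\bar G.$$

This implies (17), so the argument of Theorem 1 applies. Thus in both cases $E_t=O(r)$, and $G_t+\max_l|Z_t(l)|\prec t^{-c}r$.

Once $E_{i-1}\le1$, the gap between the actions gives $|\max_b\mathbb Q_i(\cdot,b)-V^*|\le E_{i-1}(2)+O_{i-1}$. Ball averaging causes no bias for action 2. Hence (10) and (15) give, eventually,

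$$E_t(2)\le\beta\max_JE_{i-1}(2)+t^{-c}r.$$

Dividing by $t^{-c}r_t$, as in Theorem 1, shows that $E_t(2)=O(t^{-c}r)$. Consequently,

$$|U_t|\prec t^{-c}r.\tag{22}$$

Fix a large dyadic $T$, and evaluate all scales at $T$. The selected pair has $\delta\prec h^2$ by Lemma 1(iii). Put

$$v_i=f(s_i)-f(s_{l'}),\qquad \epsilon_i=Q_i(l')-Q^*(x_{l'}),\qquad \Delta_i=Q_i(l)-Q_i(l').$$

On $(T-L_T,T]$, the policy is uniform and $B(s_{l'},r_i)\subset S$. By symmetry, the terms $\eta_i(l')v_i$ are martingale differences there. By (4), their partial sums are $\prec r\sqrt\alpha$. Equations (10), (15) and (22) therefore give $|\epsilon_T|\prec T^{-c}r$.

Fix $\varepsilon>0$ smaller than all the exponents $c$ that occur in this proof. Let $J'=(T,T']$ have length $\lfloor T^{-\varepsilon}/(\alpha r^d)\rfloor$. For large $T$, it lies in $(T,5T/4]$ and in the memory window of $T'$. Each of the two sites has $\prec T^{-\varepsilon}/\alpha$ visits in $J'$, so its learning rates sum to $\prec T^{-\varepsilon}$. By (1), (15) and (22), $|\epsilon_i|\prec T^{-\varepsilon}r$ throughout $J'$.

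Subtracting the two recursions, as in (16), and summing gives

$$\Delta_{T'}-\Delta_T+\sum_{J'}\eta_i(l)\Delta_{i-1}=\sum_{J'}\zeta_i\big(v_i+U_i-\epsilon_{i-1}+\xi_i'+\xi_i''\big).\tag{23}$$

We show that the terms $\zeta_iv_i$ dominate the right side.

Site $l'$ receives $T^{\kappa+o(1)}\rho$ visits before $l$ is created. By (21) and the proof of Lemma 5, the number of later exclusive times is polynomially smaller. Hence the $\mathscr F_{i-1}$-measurable numbers

$$k_i=(N_{i-1}(l)+1)^{-\omega}-(N_{i-1}(l')+1)^{-\omega}$$

are positive and equal to $T^{o(1)}\alpha\rho$ on $J'$.

Outside exclusive times, $\zeta_i=k_iI_i(l')$. Using this expression at all times changes $\sum\zeta_iv_i$ by $\prec r\alpha+h^2\prec T^{-c}r\rho$. Under the biased policy, $E[I_i(l')v_i|\mathscr F_{i-1}]$ is a positive constant times $r_i^{d+1}$. Thus $\sum k_iI_i(l')v_i$ has compensator $T^{-\varepsilon+o(1)}r\rho$. By (4), its martingale part is $\prec\sqrt\alpha\,r\rho$. We conclude that

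$$\sum_{J'}\zeta_iv_i\succ T^{-\varepsilon}r\rho.$$

The same counts give $\sum_{J'}|\zeta_i|\prec T^{-\varepsilon}\rho$. So the terms $U_i-\epsilon_{i-1}$ contribute $\prec T^{-2\varepsilon}r\rho$ to (23). Since $\sigma_0=0$, (15) and (21) show that the contribution of $\xi'$ is

$$\prec r\sqrt\alpha\big(h/\sqrt r+\sqrt\alpha+\rho\big)\prec T^{-c}r\rho.$$

In case (ii), this also bounds the contribution of $\xi''$. In case (i), (15) and (19) bound that contribution by $\prec T^{-c}(h+r\rho)$, and $h\prec r\rho$.

The absolute value of the left side of (23) is at most $3\max_{T\le i\le T'}|\Delta_i|$. Since $\varepsilon$ is arbitrarily small,

$$\max_{T\le i\le5T/4}\frac{|Q_i(l)-Q_i(l')|}{|s_l-s_{l'}|}\succ\frac{r\rho}{h^2}=T^{2\gamma_1/d-\lambda+o(1)}.\tag{24}$$

Both values are interpolated by $\mathbb Q_{i+1}(\cdot,1)$. In case (ii), (24) contradicts the Lipschitz bound, so the event on which we worked has probability zero.

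In case (i), (20) allows us to apply Lemma 4(ii) with $W=t^{\gamma_1/d-\lambda}$. It gives $\sup_{S_1}|\mathbb Q_{t+1}(\cdot,1)|\prec W$. At the maximizing time in (24), some point of the segment joining the two sites satisfies $h|\nabla\mathbb Q_{t+1}(\cdot,1)|\succ W$. By (8), the supremum over $S_1$ is then $\succ t^{-\varepsilon'}W$ for every $\varepsilon'>0$. This proves (i). ∎

For instance, take the values $d=4$, $\gamma_1=0.98$, $\omega=0.501$ and $r_t=\ln100/\ln(100+t)$ from [1]. In our example, no interpolation rule then satisfies A3. Kriging with $\nu>1$ produces spikes of height $t^{0.225+o(1)}$ along a subsequence. Nevertheless it converges in $L^2$, and its greedy policies are asymptotically optimal in the sense of Theorem 1. Lowering $\gamma_1$ below $0.8$ gives locally uniform convergence for every model and policy satisfying B1 and B2.

## 5. Conclusions

Shrinking-ball Q-learning converges with exact Matérn kriging, even though the gain of the interpolator can diverge and the Lipschitz hypothesis of [1] can fail. The overshoot of the interpolant is negligible in $L^2$ compared with the bias from ball averaging, so rates arbitrarily close to the minimax exponent are attainable. Expansiveness matters in the supremum norm, where it imposes the sharp limit $\gamma_1/d<\lambda$ on the growth of the interpolation set.

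Our results do not cover dimension one, polynomially vanishing exploration, uniform convergence up to the boundary of $S$, or the critical case $\lambda=\gamma_1/d$. The threshold is sharp over the policies allowed by B2. A particular policy, such as $\epsilon$-greedy, may tolerate more sites.
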